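# Tight Bounds on the Overfitting Time of Mean-Field ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a two-layer ReLU network can be trained on noisy labels before it overfits. We work in the mean-field regime of Mei, Montanari and Nguyen (2018), with both layers trained by noisy gradient flow on the logistic loss, at any fixed temperature and without weight decay. For $n$ examples in a fixed dimension $d\ge2$, we show that the overfitting time is $\Theta(n^{1/2+3/(2d)})$. Every diverging stopping time of smaller order is consistent for every data distribution. At times of this order, the excess classification error is bounded away from zero on a simple distribution. Earlier width-independent guarantees in this regime do not extend past time $\sqrt n$, control only the generalization gap, and have no matching lower bound. Our main tool is a reflection inequality, which replaces the log-Sobolev inequality in the usual analysis of these dynamics. We also prove consistency up to the same horizon for noiseless gradient flow at finite width, from an initialization whose scale grows arbitrarily slowly.

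## 1 Introduction

A wide neural network can fit arbitrary labels, so its accuracy on noisy data depends on when training stops. Near initialization this dependence is fairly well understood. Ji, Li and Telgarsky (2021) proved that suitably early-stopped shallow ReLU networks are *universally consistent*: their error tends to the Bayes error for every distribution on a bounded domain. Conversely, the associated kernel predictors are inconsistent in fixed dimension once they fit the noise (Rakhlin and Zhai, 2019; Haas et al., 2023).

Much less is known in the mean-field regime, where neurons move far from their initial positions (Mei et al., 2018; Chizat and Bach, 2018). Using dynamical mean field theory in high dimension, Montanari and Urbani (2025) predict that learning and overfitting take place on separate time scales. The rigorous support for such a separation is one-sided. The norm of the network grows at most linearly in time (Wojtowytsch and E, 2020; Montanari and Urbani, 2025), so Rademacher bounds (Bach, 2017) rule out overfitting for $o(\sqrt n)$ units of time.

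This leaves two questions. Does an unregularized network reach the Bayes error before it overfits? And when does overfitting actually begin? Both require a convergence analysis of the nonconvex dynamics. For the second, the analysis must be accurate down to the scale of individual examples.

### 1.1 Our contributions

We answer both questions for noisy gradient flow, also called mean-field Langevin dynamics. The critical time is

$$
B_n=n^{\frac12+\frac{3}{2d}}. \tag{1}
$$

The network approaches the Bayes error within a time that does not depend on $n$. It stays there for $o(B_n)$ units of time, and on some distributions it leaves at time $\Theta(B_n)$. Table 1 summarizes the results.

| Analysis | Training time | Conclusion |
|---|---|---|
| Norm growth and Rademacher complexity | $o(\sqrt n)$ | vanishing generalization gap |
| Theorem 1 (noisy flow) | from $\omega(1)$ to $o(B_n)$ | universal consistency |
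| Theorem 2 (noisy flow) | $\Theta(B_n)$ | constant excess classification error |
| Theorem 3 (noiseless flow, growing initialization) | from $1$ to $o(B_n)$ | universal consistency |

*Table 1: Guarantees for two-layer ReLU networks in mean-field scaling, without weight decay.*

The main obstacle is optimization. The standard analysis of mean-field Langevin dynamics uses a log-Sobolev inequality for a Gibbs measure associated with the current network. With a trained output layer and no weight decay, this measure is not even normalizable.

We use instead the fact that the potential acting on a neuron is odd in its output weight. When the density of the neurons is multiplied by its reflection in that coordinate, the potential cancels from the logarithmic gradient. It follows that whenever training is slow, the neurons are spread over almost all directions, however rough the potential is. This one fact gives global convergence, and it also forces the network to start fitting noise at time $B_n$.

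**Summary of contributions.**

- In Section 3 we prove universal consistency for all diverging stopping times of order $o(B_n)$. The proof includes a global convergence guarantee that is uniform over training sets.
- In Section 4 we prove a matching lower bound for the zero-one loss, with no logarithmic gap.
- In Appendix A we extend the upper bound to noiseless gradient flow at any diverging width.

To our knowledge, these are the first universal consistency theorem and the first tight overfitting time for mean-field training without weight decay.

The results have the following limits. Theorems 1 and 2 concern the infinite-width dynamics, and their constants depend on the dimension and the temperature. The lower bound needs a positive temperature, and whether the noiseless flow overfits at time $B_n$ remains open. The lower bound also locates only the onset of overfitting, and makes no claim about the test error at times much larger than $B_n$.

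### 1.2 Additional related work

**Mean-field optimization.** Chizat and Bach (2018) prove global optimality of noiseless flows under the assumption that they converge. Nitanda, Wu and Suzuki (2022) and Chizat (2022) prove exponential convergence of noisy flows under a uniform log-Sobolev inequality. For networks, this inequality is obtained from a confining penalty and bounded neurons. Wang, Mousavi-Hosseini and Chizat (2024) discuss the difficulties caused by unbounded output weights, and avoid them with a bilevel algorithm.

**Early stopping.** Kuzborskij and Szepesvári (2021) analyze early-stopped shallow networks near initialization. Boncoraglio and Zdeborová (2026) study early stopping of kernel gradient flow under label noise. Harel et al. (2025) give time-independent generalization bounds for Langevin dynamics. Their bounds grow with the inverse temperature of the whole parameter vector, which is proportional to the width in our scaling. Our upper bound combines a norm bound, comparison with a finite reference predictor, and uniform convergence. Schliserman and Koren (2023), among others, use this scheme for linear models.

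**Complexity of shallow networks.** The exponent in (1) is the metric entropy exponent of the ReLU variation ball, which Siegel and Xu (2024) determined for Lebesgue measure. We use their multiscale covering method, which goes back to Ball and Pajor (1990). We need versions for arbitrary empirical measures and for local differences of networks, so we include proofs.

## 2 Problem Setup

Fix $d\ge2$ and let $\mathcal X=\{(z,1)/\sqrt{d+1}:z\in[-1,1]^d\}$. The last coordinate provides a bias, and $|x|\le1$ on $\mathcal X$. The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}$, and $P_n$ denotes the empirical average.

The constants $c,C>0$ depend only on $d$ and may change from line to line. Any further dependence is shown by a subscript.

### 2.1 Losses and networks

Let $\ell(u)=\log(1+e^{-u})$ and $\phi(u)=1/(1+e^{-u})$. Write $L(f)=\mathbb E\,\ell(yf(x))$ and $\widehat L(f)=P_n\ell(yf(x))$, and let $L^*$ be the infimum of $L$ over measurable functions.

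A function $f$ predicts $+1$ where $f\ge0$. Let $\mathcal E(f)$ be its classification error minus the Bayes error, and let

$$
\mathcal C(f)=\mathbb E\,\big|\phi(f(x))-P(y=1\mid x)\big|
$$

be the error of its probability estimates. The usual plug-in bound and Pinsker's inequality give

$$
\mathcal E(f)\le2\,\mathcal C(f),\qquad 2\,\mathcal C(f)^2\le L(f)-L^*. \tag{2}
$$

Let $\sigma(u)=\max\{u,0\}$, with the convention $\sigma'(0)=0$. The *variation norm* $\|f\|$ is the least total variation of a signed measure $\pi$ on the unit sphere such that $f(x)=\int\sigma(w\cdot x)\,d\pi(w)$ on $\mathcal X$. Finite ReLU networks are dense in $C(\mathcal X)$, so the infimum of $L$ over them equals $L^*$.

### 2.2 Noisy gradient flow

A neuron is a vector $\theta=(a,w)\in\mathbb R\times\mathbb R^{d+1}$. Let $D=d+2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For $r\in\mathbb R^n$ define

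$$
\langle r,f\rangle=\frac1n\sum_i r_if(x_i),\qquad h_r(w)=\frac1n\sum_i r_i\,\sigma(w\cdot x_i).
$$

The function $h_r$ is positively homogeneous, and it is $1$-Lipschitz when $r\in[-1,1]^n$.

Noisy gradient flow at temperature $\tau>0$ is the process

$$
d\theta_t=\nabla_\theta\big[a\,h_{r_t}(w)\big](\theta_t)\,dt+\sqrt{2\tau}\,dW_t,\qquad\theta_0\sim\gamma, \tag{3}
$$

where the network and its residuals are

$$
f_t(x)=\mathbb E\,[a_t\,\sigma(w_t\cdot x)],\qquad r_{t,i}=-y_i\ell'(y_if_t(x_i))\in[-1,1].
$$

This expectation is over the neuron, with the sample held fixed. Equation (3) is the standard infinite-width model of noisy gradient descent on $\frac1m\sum_ja_j\sigma(w_j\cdot x)$. It has a solution that is unique in law (Appendix B). By convexity of $\ell$, every $f$ satisfies

$$
\widehat L(f_t)\le\widehat L(f)+\langle r_t,f-f_t\rangle. \tag{4}
$$

## 3 Risk Upper Bounds

Our first result shows that the network is consistent throughout any range of diverging times that ends before the scale $B_n$.

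**Theorem 1.** *Fix $\tau>0$ and any distribution $P$. If $t_n\to\infty$ and $t_n\le T_n=o(B_n)$, then*

$$
\sup_{t\in[t_n,T_n]}\mathcal C(f_t)\to0\quad\text{and}\quad\sup_{t\in[t_n,T_n]}\mathcal E(f_t)\to0\qquad\text{in probability.}
$$

The proof has three parts. Networks of norm $o(B_n)$ satisfy uniform convergence after clipping. The norm of $f_t$ is $O(1+t)$. Finally, after a time that does not depend on the sample, the training loss of $f_t$ is nearly as small as that of any fixed network.

### 3.1 Preliminaries: Covering Numbers of the Variation Ball

We use a standard consequence of symmetrization and Massart's lemma. Let $\mathcal G$ be a class of $[0,b]$-valued functions. Suppose that, with probability at least $1-\delta$, it has an $\varepsilon$-cover of size $N$ in $L^2(P_n)$. Then

$$
\mathbb E\sup_{G\in\mathcal G}|P_nG-PG|\le2\varepsilon+Cb\sqrt{\log(2N)/n}+2b\delta. \tag{5}
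$$

Our covers come from the following lemma, which is proved in Appendix B.

**Lemma 1.** *Let $A,\alpha>0$, and let $\mathcal A$ be a subset of a Hilbert space. For each $j\ge0$, fix a family of at most $C2^{jd}$ subspaces of dimension at most $d+1$. Suppose that every element of $\mathcal A$ is a limit of finite sums $\sum_j\psi_j$, where $\psi_j$ lies in a subspace from the $j$-th family and has norm at most $A2^{-\alpha j}$. Then, for every $\varepsilon>0$, the closed absolutely convex hull of $\mathcal A$ has an $\varepsilon$-cover of log-size at most $C_\alpha(A/\varepsilon)^{2d/(d+2\alpha)}$.*

ReLU neurons have a decomposition of this kind on every sample.

**Lemma 2.** *For any $x_1,\dots,x_n\in\mathcal X$ there are families $\mathcal N_j$, $j\ge0$, of at most $C2^{jd}$ functions with the following properties. Each function is an indicator $\mathbf 1[v\cdot x>0]$ with $|v|=1$, or a difference of two such indicators. For every unit vector $w$, the function $\sigma(w\cdot x)$ is a uniform limit on $\mathcal X$ of finite sums $\sum_j\psi_j$, where*

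$$
\psi_j(x)=(w\cdot x)\chi_j(x),\quad\chi_j\in\mathcal N_j,\quad P_n(\chi_j\ne0)\le2^{1-j},\quad\sup_{\mathcal X}|\psi_j|\le2^{2-j}.
$$

*Proof.* Equip the unit sphere with the metric

$$
\varrho(v,v')=|v-v'|+P_n\big(\mathbf 1[v\cdot x>0]\ne\mathbf 1[v'\cdot x>0]\big).
$$

Homogeneous halfspaces in $\mathbb R^{d+1}$ cut $O(k^d)$ subsets out of any $k$ points. By the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14), a family of such halfspaces that is $\delta$-separated under a probability measure has at most $C\delta^{-d}$ members. Apply this to the average of $P_n$ and the uniform measure on the sphere. Under the uniform measure, two halfspaces disagree with probability at least $|v-v'|/\pi$. Hence $\varrho$ has a $2^{-j}$-net $V_j$ of size at most $C2^{jd}$.

For $v\in V_0$ let $\chi_v=\mathbf 1[v\cdot x>0]$. For $v\in V_j$ with $j\ge1$, choose a nearest point $v'\in V_{j-1}$ as its parent, and let $\chi_v=\mathbf 1[v\cdot x>0]-\mathbf 1[v'\cdot x>0]$. These functions form $\mathcal N_j$, and $P_n(\chi_v\neq0)\le2^{1-j}$.

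Given $w$ and a depth $k$, take a nearest point $v_k\in V_k$ and its ancestors $v_{k-1},\dots,v_0$. Then $|w-v_j|\le2^{1-j}$. The sum $\sum_{j\le k}(w\cdot x)\chi_{v_j}(x)$ telescopes to $(w\cdot x)\mathbf 1[v_k\cdot x>0]$, which is within $2^{-k}$ of $\sigma(w\cdot x)$. Finally, if $j\ge1$ and $\chi_{v_j}(x)\ne0$, then $|v_j\cdot x|\le|v_j-v_{j-1}|\le2^{1-j}$, and so $|w\cdot x|\le2^{2-j}$. ∎

Let $f^b$ denote $f$ clipped to $[-b,b]$.

**Lemma 3.** *For every $P$ and all $b,M\ge1$,*

$$
\mathbb E\sup_{\|f\|\le M}\big|L(f^b)-\widehat L(f^b)\big|\le Cb\,(M/B_n)^{d/(2d+3)}.
$$

*Proof.* The functions $\psi_j$ of Lemma 2 have $L^2(P_n)$ norm at most $C2^{-3j/2}$. By Lemma 1 with $\alpha=3/2$, the ball $\{\|f\|\le M\}$ has an $\varepsilon$-cover of log-size at most

$$
C(M/\varepsilon)^{2d/(d+3)}=Cn\big(M/(\varepsilon B_n)\big)^{2d/(d+3)}.
$$

The clipped loss is $1$-Lipschitz in $f(x)$ and is at most $2b$. Apply (5) with $\varepsilon=(M/B_n)^{d/(2d+3)}$. ∎

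### 3.2 Properties of Noisy Gradient Flow

We begin with the growth of the norm.

**Lemma 4.** *For every sample and every $t\ge0$, $\|f_t\|\le C_\tau(1+t)$.*

*Proof.* The function $a\,h_r(w)$ is homogeneous of degree two. Itô's formula therefore gives

$$
\tfrac{d}{dt}\mathbb E|\theta_t|^2=4\langle r_t,f_t\rangle+2\tau D\le4+2\tau D,
$$

where we used $-u\ell'(u)\le1$. The claim follows from $\|f_t\|\le\mathbb E|a_t||w_t|\le\mathbb E|\theta_t|^2$. ∎

To study the training loss, we factor out the spreading caused by the noise. Let $s_t=1+2\tau t$, and let $\nu_t=q_t\gamma$ be the law of $\theta_t/\sqrt{s_t}$. Define

$$
g_t=\frac{s_t}{\tau}\,h_{r_t},\qquad F_t=\widehat L(f_t)+\tau\,\mathrm{KL}(\nu_t\|\gamma).
$$

Then $F_0=\log2$ and $F_t\ge\widehat L(f_t)\ge0$. For a probability measure $\nu=q\gamma$ and a function $g(w)$, define

$$
J(\nu,g)=\mathbb E_\nu\Big[g(w)^2+(\partial_a\log q)^2+\big|\nabla_w\log q-a\nabla g(w)\big|^2\Big],
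$$

and write $J_t=J(\nu_t,g_t)$. The next lemma, proved in Appendix B, shows that $F_t$ decreases even though the dynamics have no confining term.

**Lemma 5.** *The function $F_t$ is locally absolutely continuous. For almost every $t$, the measure $\nu_t$ has finite Fisher information and*

$$
\frac{dF_t}{dt}=-\frac{\tau^2}{s_t}\,J_t.
$$

We now state the reflection inequality. Part (a) does not depend on the regularity of $g$, which will be essential for the lower bound.

**Lemma 6.** *Let $\nu=q\gamma$ have finite second moment and finite Fisher information. Let $g$ be positively homogeneous and $\Lambda$-Lipschitz, and put $J=J(\nu,g)$. Then:*

*(a) $\mathbb E_\gamma\min\{1,|g|\}\le C\sqrt J$.*

*(b) If $J\le1$, then $|\mathbb E_\nu[a\,g(w)]|\le C\sqrt J$.*

*(c) If $J\le1$, then $\mathrm{KL}(\nu\|\gamma)\le CJ^{1/4}+CJ\log(2+\Lambda)$.*

*Proof.* Integrals are with respect to $\gamma$ unless stated otherwise. Define

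$$
\tilde q(a,w)=q(-a,w),\qquad Q=\sqrt{q\tilde q},\qquad R=(\sqrt q-\sqrt{\tilde q})^2=q+\tilde q-2Q.
$$

Let $v=(\partial_a\log q,\ \nabla_w\log q-a\nabla g)$, so that $\int q|v|^2\le J$. In the sum $\nabla\log q+\nabla\log\tilde q$, the terms $a\nabla g$ and $-a\nabla g$ cancel. Hence, almost everywhere,

$$
|\nabla Q|\le\tfrac12Q\,\big(|v(a,w)|+|v(-a,w)|\big).
$$

Let $\Gamma$ be any $C^1$ function with $0\le\Gamma'\le1$. Since $Q$ is even in $a$, Cauchy–Schwarz gives

$$
\int|\nabla\Gamma(Q)|\le\int\Gamma'(Q)\,Q\,|v|\le\sqrt J\,\Big(\int\Gamma'(Q)^2\,\tilde q\Big)^{1/2}. \tag{6}
$$

The function $\sqrt q-\sqrt{\tilde q}$ is odd in $a$. The Gaussian Poincaré inequality in that coordinate therefore gives

$$
\int R\le4\int(\partial_a\sqrt q)^2\le J. \tag{7}
$$

We also use the Gaussian Cheeger inequality, $\int|G-\operatorname{med}G|\le C\int|\nabla G|$. It remains true with the mean in place of the median.

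*Part (a).* By (7), we have $1-J/2\le\int Q\le1$ and $\int|q-Q|=\int\sqrt{qR}\le\sqrt J$. Cheeger's inequality and (6) with $\Gamma(Q)=Q$ give $\int|Q-\int Q|\le C\sqrt J$. Since also $\int|q-1|\le2$, we obtain

$$
\int|q-1|\le C\sqrt J. \tag{8}
$$

Thus $\mathbb E_\gamma\min\{1,|g|\}\le\mathbb E_\nu|g|+C\sqrt J\le C\sqrt J$.

*Part (b).* Let $M=\mathbb E_\nu|\theta|^2$. Gaussian integration by parts and the identity $w\cdot\nabla g=g$ give

$$
M-D=\mathbb E_\nu[\theta\cdot\nabla\log q]=\mathbb E_\nu[\theta\cdot v]+\mathbb E_\nu[ag].
$$

Each of the last two terms is at most $\sqrt{MJ}$ in absolute value. For $J\le1$ it follows that $M\le C$. This proves (b), and also gives $|M-D|\le C\sqrt J$.

*Part (c).* We first show that the set $S=\{q>16\}$ has mass $\epsilon:=\nu(S)\le CJ$. Take $\Gamma(Q)=(\sqrt Q-\sqrt2)_+^2$, which satisfies $0\le\Gamma'\le1$ and $Q\,\Gamma'(Q)^2=\Gamma(Q)$. By Markov's inequality, zero is a median of $\Gamma(Q)$. Put $X=\int\Gamma(Q)\le1$. By symmetry and (7),

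$$
\int\Gamma'(Q)^2\tilde q=\int\Gamma'(Q)^2(Q+R/2)\le X+J.
$$

Cheeger's inequality and (6) now give $X\le C\sqrt{J(X+J)}$, so $X\le CJ$. Moreover, $q\le2Q+R\le8+4\Gamma(Q)+R$. On $S$ this implies $q\le8\Gamma(Q)+2R$, and hence $\epsilon\le CJ$.

Let $p$ be the Lebesgue density of $\nu$. Its Fisher information is $\mathbb E_\nu|\nabla\log q-\theta|^2\le C(1+\Lambda)^2$. The Sobolev inequality for $\sqrt p$ on $\mathbb R^D$ gives $\mathbb E_\nu[p^\beta]\le(2+\Lambda)^C$, where $\beta=2/(D-2)$. By Jensen's inequality,

$$
\mathbb E_\nu[\mathbf 1_S\log p]\le\frac\epsilon\beta\log\frac{(2+\Lambda)^C}{\epsilon}\le CJ\log(2+\Lambda)+C\sqrt J.
$$

Next, $1-q\mathbf 1_{S^c}\le\min\{1,|q-1|\}$. So (8) and Cauchy–Schwarz give

$$
\mathbb E_\nu[\mathbf 1_S|\theta|^2]=M-D+\int(1-q\mathbf 1_{S^c})|\theta|^2\le CJ^{1/4}.
$$

Since $\log q=\log p+|\theta|^2/2+\frac D2\log2\pi$, these bounds control $\mathbb E_\nu[\mathbf 1_S\log q]$. The rest of the divergence is $\mathbb E_\nu[\mathbf 1_{S^c}\log q]\le16\int|q-1|\le C\sqrt J$. ∎

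Lemmas 5 and 6 imply global convergence, uniformly over samples.

**Lemma 7.** *For every $\varepsilon>0$ there is a time $t_\varepsilon$, depending only on $d,\tau,\varepsilon$, such that for every sample, every $f$ of finite norm and every $t\ge t_\varepsilon$,*

$$
\widehat L(f_t)\le\widehat L(f)+\varepsilon(1+\|f\|).
$$

*Proof.* Fix $\delta\in(0,1)$. Lemma 5 gives $\int_0^\infty J_t\,dt/s_t\le\tau^{-2}$, whereas $\int^\infty dt/(s_t\log s_t)$ diverges. So there is a time $u$, bounded in terms of $\tau$ and $\delta$ alone, at which $\nu_u$ has finite Fisher information and

$$
s_u\ge\max\{e,\tau\},\qquad J_u\log s_u\le\delta.
$$

Apply Lemma 6 at time $u$, with $\Lambda=s_u/\tau$. Parts (b) and (c) give

$$
|\langle r_u,f_u\rangle|=\tau\,|\mathbb E_{\nu_u}[ag_u]|\le C_\tau\sqrt\delta,\qquad\mathrm{KL}(\nu_u\|\gamma)\le C_\tau\delta^{1/4}.
$$

Let $\mu=\max_{|w|=1}|h_{r_u}(w)|\le1$. On a ball of radius $\mu/2$ around a maximizer we have $|g_u|\ge|h_{r_u}|\ge\mu/2$. Part (a) then gives $\mu^{d+2}\le C\sqrt\delta$. Since $|\langle r_u,f\rangle|\le\mu\|f\|$, inequality (4) yields

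$$
F_u\le\widehat L(f)+C_\tau\,\delta^{1/(2d+4)}(1+\|f\|).
$$

For $t\ge u$ we have $\widehat L(f_t)\le F_t\le F_u$. Taking $\delta$ small enough completes the proof. ∎

### 3.3 Proof of Theorem 1

Fix $\varepsilon>0$. Choose a finite network $f^\circ$ with $L(f^\circ)\le L^*+\varepsilon$, and choose $b\ge1$ with $e^{-b}\le\varepsilon$. By Lemma 7 and the law of large numbers, with probability tending to one,

$$
\widehat L(f_t)\le L^*+3\varepsilon\qquad\text{for all }t\ge t_n.
$$

Clipping at $b$ increases the loss by at most $e^{-b}$. By Lemma 4, $\|f_t\|\le C_\tau(1+T_n)=o(B_n)$ for all $t\le T_n$. Lemma 3 therefore shows that, with probability tending to one,

$$
L(f_t^b)\le L^*+5\varepsilon\qquad\text{for all }t\in[t_n,T_n].
$$

Clipping changes $\phi(f_t)$ by at most $e^{-b}$. By (2), we conclude that $\mathcal C(f_t)\le\sqrt{5\varepsilon/2}+\varepsilon$ on the whole interval. Since $\varepsilon$ was arbitrary and $\mathcal E\le2\mathcal C$, the theorem follows. ∎

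## 4 Risk Lower Bounds

We now show that the horizon in Theorem 1 cannot be extended. For $\kappa\in(0,1/4]$, let $P_\kappa$ be the distribution in which $x$ is uniform on $\mathcal X$, the label is independent of $x$, and $P_\kappa(y=1)=\frac12+\kappa$. The Bayes classifier is constant, and $\mathcal E(f)=2\kappa P_\kappa(f<0)$.

**Theorem 2.** *Fix $\tau>0$. There is a constant $K=K(d,\tau)>1$ with the following property. For every $\lambda>0$ there are $\kappa,\eta_0>0$ such that under $P_\kappa$, for all large $n$ and with probability at least $0.9$,*

$$
\mathcal E(f_t)\ge\eta_0
$$

*for at least half of the times $t\in[\lambda B_n,K\lambda B_n]$, measured by $dt/t$.*

By Fubini's theorem, each such window contains a deterministic stopping time whose expected excess error is at least $0.45\,\eta_0$. Together, the two theorems characterize how long training can continue without loss of consistency.

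**Corollary 1.** *Let $t_n\to\infty$, $t_n=o(B_n)$ and $T_n\ge t_n$. Then $\sup_{t\in[t_n,T_n]}\mathcal E(f_t)\to0$ in probability for every distribution if and only if $T_n=o(B_n)$.*

*Proof.* Sufficiency is Theorem 1. If $T_n\ne o(B_n)$, then for some $\lambda>0$ the interval $[t_n,T_n]$ contains $[\lambda B_n,K\lambda B_n]$ for infinitely many $n$, and Theorem 2 applies. ∎

The proof of Theorem 2 rests on two lemmas. Both use the following bound, valid for uniform $x$ and every unit vector $v$:

$$
P(|v\cdot x|\le\rho)\le C\rho. \tag{9}
$$

Indeed, if one of the first $d$ coordinates of $v$ has magnitude at least a small constant, then $v\cdot x$ has a bounded density. Otherwise $|v\cdot x|\ge c$ on all of $\mathcal X$.

The first lemma says that a network of norm $O(B_n)$ cannot confine its negative values to small neighborhoods of the training points. To prove it, we place each training point among independent points from the same small cell. The local differences of such networks are too simple to single out the training point.

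**Lemma 8.** *Let $x$ be uniform on $\mathcal X$. For all $A,\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, the following holds with probability at least $0.99$. Every $f$ with $\|f\|\le AB_n$ and $P(f<0)\le\eta$ satisfies $P_n(f\le-\varepsilon)\le\varepsilon$.*

*Proof.* We choose an integer $m$ and numbers $\varepsilon',\delta\in(0,1)$ at the end. Partition $\mathcal X$ into $N=\lceil n^{1/d}/\delta\rceil^d\le(2/\delta)^dn$ congruent cubes. Their diameter is at most $\rho=2\delta n^{-1/d}$. Draw $x_i^1,\dots,x_i^m$ independently and uniformly from the cube $I_i$ containing $x_i$. The tuples $(x_i,x_i^1,\dots,x_i^m)$ are i.i.d., and each tuple is exchangeable.

Let $G_{f,i}$ be the quantity

$$
\frac1\varepsilon\min_{1\le l\le m}\big(f(x_i^l)-f(x_i)\big)
$$

clipped to $[0,1]$. It is positive only if $x_i$ is the strict minimizer of $f$ in its tuple. Hence $\mathbb E\,G_{f,i}\le1/(m+1)$ for every fixed $f$.

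To make this bound uniform in $f$, we cover the arrays $\big(f(x_i^l)-f(x_i)\big)_{i,l}$ in the norm $\big(\frac1n\sum_{i,l}u_{il}^2\big)^{1/2}$. Slabs form a VC class, and $(\log n)/n=o(\rho)$ because $d\ge2$. So (9) and the relative VC inequality show that, with probability $1-o(1)$,

$$
P_n(|v\cdot x|\le\rho)\le C\rho\qquad\text{for all unit }v.
$$

Work on this event, and let $\psi_j=(w\cdot x)\chi_j$ be as in Lemma 2. At most a $C\rho$ fraction of the points $x_i$ lie within $\rho$ of a hyperplane defining $\chi_j$. For these points, $|\psi_j(x_i^l)-\psi_j(x_i)|\le C2^{-j}$. For every other point, $\chi_j(x_i^l)=\chi_j(x_i)$, so the difference is at most $C\min\{\rho,2^{-j}\}\,|\chi_j(x_i)|$. The squared norm of the array of $\psi_j$ is therefore at most

$$
Cm\big(\rho\,4^{-j}+\min\{\rho,2^{-j}\}^2\,2^{-j}\big)\le Cm\rho\,4^{-j}.
$$

By Lemma 1 with $\alpha=1$, the arrays of all $f$ with $\|f\|\le AB_n$ have an $\varepsilon'$-cover of log-size at most

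$$
C\big(AB_n\sqrt{m\rho}/\varepsilon'\big)^{2d/(d+2)}\le Cn\big(A\sqrt{m\delta}/\varepsilon'\big)^{2d/(d+2)}.
$$

Each $G_{f,i}$ is a $(1/\varepsilon)$-Lipschitz function of the $i$-th row of the array. Thus (5) gives

$$
\mathbb E\sup_{\|f\|\le AB_n}\frac1n\sum_iG_{f,i}\le\frac1{m+1}+\frac{2\varepsilon'}\varepsilon+C\Big(\frac{A\sqrt{m\delta}}{\varepsilon'}\Big)^{d/(d+2)}+o(1). \tag{10}
$$

If $f(x_i)\le-\varepsilon$ and $f(x_i^l)\ge0$ for all $l$, then $G_{f,i}=1$. Hence

$$
\mathbf 1[f(x_i)\le-\varepsilon]\le\mathbb E[G_{f,i}\mid x_1,\dots,x_n]+m\,P(f<0\mid I_i).
$$

If $P(f<0)\le\eta$, then Cauchy–Schwarz over the cubes $I$ gives

$$
\frac1n\sum_iP(f<0\mid I_i)\le\sqrt{\eta Z},\qquad Z=N\sum_IP_n(I)^2,\qquad\mathbb EZ\le1+(2/\delta)^d.
$$

By Jensen's inequality, the expected supremum of $P_n(f\le-\varepsilon)$ over the functions in the lemma is at most the right side of (10) plus $m\sqrt{\eta(1+(2/\delta)^d)}$. Choose $m,\varepsilon',\delta,\eta$, in this order, so that each of the four terms is at most $\varepsilon/1000$. Markov's inequality completes the proof. ∎

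The second lemma says that unfitted label noise has correlation of order at least $1/B_n$ with a constant fraction of all neurons. This remains true when the noise is perturbed by any bounded vector that is small on average. The effect of such a perturbation on $h_r$ can be far larger than $1/B_n$, but most of that effect is smooth. We remove it with a finite difference of high order.

**Lemma 9.** *There is $c_0=c_0(d)>0$ such that the following holds under $P_\kappa$, for all large $n$, with probability at least $0.98$. Let $\xi_i=y_i/2-\kappa$. Every $r\in[-1,1]^n$ with $\frac1n\sum_i|r_i-\xi_i|\le c_0$ satisfies*

$$
\mathbb E_\gamma\min\{1,B_n|h_r(w)|\}\ge c_0.
$$

*Proof.* Let $\rho=n^{-1/d}$, so that $B_n^2=n/\rho^3$, and let $k=d+2$. For independent standard Gaussian vectors $w,u\in\mathbb R^{d+1}$, define

$$
\psi_x=\sum_{j=0}^k(-1)^j\binom kj\sigma\big((w+j\rho u)\cdot x\big),\qquad\Delta_r=\frac{B_n}n\sum_ir_i\psi_{x_i}.
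$$

Thus $\Delta_r$ is a $k$-th finite difference of $B_nh_r$. By homogeneity, $h_r(w+j\rho u)$ has the same law as $\sqrt{1+j^2\rho^2}\,h_r(w)$. Consequently,

$$
\mathbb E_{w,u}\min\{1,|\Delta_r|\}\le C\,\mathbb E_\gamma\min\{1,B_n|h_r|\}. \tag{11}
$$

Since $\sigma$ is linear on each half-line,

$$
|\psi_x|\le C\rho|u\cdot x|\,\mathbf 1\big[|w\cdot x|\le k\rho|u\cdot x|\big]. \tag{12}
$$

As $c\le|x|\le1$, this gives $\mathbb E_{w,u}|\psi_x|^p\le C\rho^{p+1}$ for $p=1,2,4$.

For a lower bound, consider the event that $u\cdot x\in[1,2]$ and $(w+k\rho u)\cdot x\in[\rho/2,\rho]$. It has probability at least $c\rho$, and on it only the term $j=k$ of $\psi_x$ is nonzero. Hence $\mathbb E_{w,u}\psi_x^2\ge c\rho^3$.

*The noise.* The variables $\xi_i$ are independent, centered, bounded by $1$ and independent of the inputs. Their variance is at least $3/16$. Taking expectations over both the sample and $(w,u)$, we get $\mathbb E\Delta_\xi^2\ge c$. By (9) and (12), $\mathbb E_x\psi_x^2\le C\rho^3|u|^3/|w|$. Also $\mathbb E|w|^{-2}<\infty$, because $d+1\ge3$. Therefore

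$$
\mathbb E\Delta_\xi^4\le B_n^4\Big(\frac{\mathbb E\psi_x^4}{n^3}+\frac{3\,\mathbb E_{w,u}(\mathbb E_x\psi_x^2)^2}{n^2}\Big)\le\frac C{n\rho}+C\le C.
$$

Let $Y=\mathbb E_{w,u}\min\{1,|\Delta_\xi|\}$. The Paley–Zygmund inequality gives $\mathbb EY\ge2c_1$ for some $c_1=c_1(d)>0$. Replacing one example changes $Y$ by at most $CB_n\rho^2/n=C\sqrt{\rho/n}$. The Efron–Stein inequality then gives $\operatorname{Var}Y\le C\rho\to0$. So $Y\ge c_1$ with probability tending to one.

*The perturbation.* We claim that

$$
|\mathbb E_{w,u}\psi_x\psi_{x'}|\le C\rho^3\min\{1,\rho/|x-x'|\}^{d+1}. \tag{13}
$$

The bound $C\rho^3$ follows from Cauchy–Schwarz. For the decay, condition on $u$ and $w\cdot x$. Then $w\cdot x'$ is Gaussian, and its standard deviation $\vartheta$ is the distance from $x'$ to the span of $x$. All points of $\mathcal X$ have the same last coordinate $1/\sqrt{d+1}$, so $\vartheta\ge c|x-x'|$.

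The convolution of $\sigma$ with $N(0,\vartheta^2)$ has $k$-th derivative bounded by $C\vartheta^{1-k}$. The conditional mean of $\psi_{x'}$ is a $k$-th difference of this convolution with step $\rho\,u\cdot x'$, so its magnitude is at most $C(\rho|u|)^k\vartheta^{1-k}$. By (12), $\mathbb E_w|\psi_x|\le C\rho^2|u|^2$. Multiplying these bounds and averaging over $u$ gives $C\rho^3(\rho/\vartheta)^{k-1}$, which proves (13).

Let $S_i=\sum_j\min\{1,\rho/|x_i-x_j|\}^{d+1}$, where the term $j=i$ equals $1$. Given $x_i$, the other terms are independent, lie in $[0,1]$, and have mean at most $C\rho^d=C/n$. Thus $\mathbb ES_i^2\le C$, and with probability at least $0.99$ we have $\frac1n\sum_iS_i^2\le C$.

On this event, let $e=r-\xi$, so that $|e_i|\le2$. By (13) and Cauchy–Schwarz,

$$
\mathbb E_{w,u}\Delta_e^2\le\frac Cn\sum_i|e_i|S_i\le C\Big(\frac1n\sum_i|e_i|\Big)^{1/2}\le C\sqrt{c_0}.
$$

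Hence $\mathbb E_{w,u}\min\{1,|\Delta_r|\}\ge c_1-Cc_0^{1/4}$, simultaneously for all admissible $r$. For small enough $c_0$, the lemma follows from (11). ∎

We can now prove the theorem. Consider a time at which the network classifies well and $J_t$ is not large. By Lemma 8, the network has not yet fitted the noise, so $F_t$ has barely decreased. By Lemmas 6 and 9, the unfitted noise makes $F_t$ decrease at a definite rate. Such times must therefore be rare.

*Proof of Theorem 2.* Let $c_\tau=\tau^2/(1+2\tau)$. By Lemma 5, for every $T\ge1$,

$$
c_\tau\int_1^TJ_t\,\frac{dt}t\le\log2-F_T\le1. \tag{14}
$$

We ignore the null set of times excluded by that lemma.

*Step 1: small $J_t$ forces balanced residuals.* There is a ball of vectors $w$ that satisfy $w\cdot x>0$ for all $x\in\mathcal X$. On this ball, $h_{r_t}(w)=w\cdot\zeta_t$, where $\zeta_t=\frac1n\sum_ir_{t,i}x_i$. Hence

$$
\mathbb E_\gamma\min\{1,|g_t|\}\ge c\min\{1,s_t|\zeta_t|/\tau\}.
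$$

By Lemma 6(a), there is $j_0=j_0(d)>0$ such that $J_t\le j_0$ implies $|\zeta_t|\le\tau/s_t\le1/t$. Taking the last coordinate of $\zeta_t$, we obtain

$$
J_t\le j_0\quad\Longrightarrow\quad\Big|\frac1n\sum_ir_{t,i}\Big|\le\frac{\sqrt{d+1}}t. \tag{15}
$$

*Step 2: choice of constants.* Let $C_1$ be the constant in Lemma 6(a). Set

$$
\log K=2+\frac2{c_\tau j_0},\qquad j_1=\Big(\frac{c_0\min\{1,\lambda\}}{C_1}\Big)^2,\qquad\kappa=\min\Big\{\frac14,\frac{c_0}6,\frac{c_\tau j_1}{10}\Big\}.
$$

Let $\mathcal I=[\lambda B_n,K\lambda B_n]$. By Lemma 4, $\|f_t\|\le AB_n$ on $\mathcal I$ for some $A$ that does not depend on $n$. Let $\eta$ be given by Lemma 8 for this $A$ and $\varepsilon=\kappa$.

For large $n$, with probability at least $0.9$, the conclusions of Lemmas 8 and 9 hold and $\frac1n\sum_iy_i\le4\kappa$. We work on this event, and define

$$
\mathcal T=\{t\in\mathcal I:\ P_\kappa(f_t<0)\le\eta\ \text{ and }\ J_t\le j_0\}.
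$$

*Step 3: at times in $\mathcal T$, the noise has not been fitted.* Fix $t\in\mathcal T$ and let $z_i=\phi(f_t(x_i))-\frac12$, so that $r_{t,i}=y_i/2-z_i$. By Lemma 8, we have $z_i\ge-\kappa/4$ for all but a $\kappa$ fraction of the indices. Since always $z_i\ge-\frac12$, this gives $\frac1n\sum_i\max\{-z_i,0\}\le\kappa$. By (15), $\frac1n\sum_iz_i\le3\kappa$ for large $n$. Therefore

$$
\frac1n\sum_i|z_i|\le5\kappa.
$$

This has two consequences. First, $\ell(y_if_t(x_i))=-\log(\frac12+y_iz_i)\ge\log2-2|z_i|$, so

$$
F_t\ge\widehat L(f_t)\ge\log2-10\kappa. \tag{16}
$$

Second, $\frac1n\sum_i|r_{t,i}-\xi_i|\le6\kappa\le c_0$. Since $s_t/\tau\ge\lambda B_n$, Lemmas 6(a) and 9 give

$$
C_1\sqrt{J_t}\ge\mathbb E_\gamma\min\{1,|g_t|\}\ge c_0\min\{1,\lambda\},\qquad\text{that is,}\quad J_t\ge j_1. \tag{17}
$$

*Step 4: counting times.* If $\mathcal T$ is nonempty, then (16) holds at $T=\sup\mathcal T$ by continuity of $F$. Applying (14) at this time and using (17),

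$$
\int_{\mathcal T}\frac{dt}t\le\frac{10\kappa}{c_\tau j_1}\le1.
$$

By (14) again, the times with $J_t>j_0$ have measure at most $1/(c_\tau j_0)$. These two sets together have measure at most $\frac12\log K$, which is half the measure of $\mathcal I$. At every other time in $\mathcal I$ we have $P_\kappa(f_t<0)>\eta$, and so $\mathcal E(f_t)\ge\eta_0:=2\kappa\eta$. ∎

## References

- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.
- V. Bogachev, N. Krylov, M. Röckner and S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.
- F. Boncoraglio and L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.
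- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. 2025.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Z. Ji, J. Li and M. Telgarsky. Early-stopped neural networks are consistent. *NeurIPS*, 2021.
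- I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
- I. Kuzborskij and C. Szepesvári. Nonparametric regression with shallow overparameterized neural networks trained by GD with early stopping. *COLT*, 2021.
- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. 2025.
- A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. *NeurIPS*, 2023.
- J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
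- G. Wang, A. Mousavi-Hosseini and L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. *NeurIPS*, 2024.
- S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artif. Intell.*, 2020.

## A Upper Bound for Noiseless Gradient Flow

Consider the finite network $f_t(x)=\frac1m\sum_{j\le m}a_j(t)\,\sigma(w_j(t)\cdot x)$. Initialize it with $a_j(0)=0$ and independent $w_j(0)\sim N(0,\alpha I)$. Train both layers along any solution of $\dot\theta\in-m\,\partial\widehat L(\theta)$, where $\partial$ is the Clarke subdifferential.

**Theorem 3.** *Suppose that $m_n\to\infty$, $\alpha_n\to\infty$, $T_n\ge1$ and $\alpha_n+T_n=o(B_n)$. Then, for every distribution, $\sup_{t\in[1,T_n]}\mathcal C(f_t)\to0$ in probability.*

The scale $\alpha_n$ may diverge arbitrarily slowly. The proof uses closeness to the initialization only during the first unit of time.

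*Proof.* The objective is locally Lipschitz and definable in an o-minimal structure. By Davis et al. (2020, Lemma 5.2 and Theorem 5.8), it satisfies $\frac d{dt}\widehat L(f_t)=-\frac1m\sum_j|\dot\theta_j|^2$ for almost every $t$. Since $\widehat L(f_0)=\log2$, Cauchy–Schwarz gives

$$
\frac1m\sum_j|\theta_j(t)-\theta_j(0)|^2\le t. \tag{18}
$$

Hence, with probability tending to one, $\|f_t\|\le C(\alpha_n+T_n)=o(B_n)$ for all $t\le T_n$.

Fix $\varepsilon>0$ and a finite network $f^\circ=\sum_l\beta_l\,\sigma(v_l\cdot x)$. Let $U_l$ be a small ball around $v_l$, let $\gamma(U_l)$ be its standard Gaussian measure, and define

$$
\bar a_j=\frac1{\sqrt\alpha}\sum_l\frac{\beta_l}{\gamma(U_l)}\mathbf 1\big[w_j(0)/\sqrt\alpha\in U_l\big],\qquad\bar f_t(x)=\frac1m\sum_j\bar a_j\,\sigma(w_j(t)\cdot x).
$$

Then $|\bar a_j|\le A/\sqrt\alpha$ for some $A$ that does not depend on $n$. If the balls are small enough, the law of large numbers gives $\sup_{\mathcal X}|\bar f_0-f^\circ|\le\varepsilon$ with probability tending to one. By (18), $\sup_{\mathcal X}|\bar f_t-\bar f_0|\le A/\sqrt\alpha$ for $t\le1$.

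The partial derivative of the objective in $a_j$ is continuous, so $\dot a_j=h_{r_t}(w_j)$. By (4),

$$
\frac d{dt}\,\frac1{2m}\sum_j(a_j-\bar a_j)^2=\langle r_t,f_t-\bar f_t\rangle\le\widehat L(\bar f_t)-\widehat L(f_t).
$$

Integrate over $[0,1]$ and use that the training loss is nonincreasing. For all $t\ge1$ this gives

$$
\widehat L(f_t)\le\widehat L(f^\circ)+\varepsilon+\frac A{\sqrt\alpha}+\frac{A^2}{2\alpha}.
$$

These bounds on the norm and the training loss replace Lemmas 4 and 7 in Section 3.3. The rest of that proof is unchanged. ∎

## B Proofs for Sections 2 and 3

### B.1 Existence and uniqueness of the dynamics

Fix a horizon $T$ and a measurable path $r:[0,T]\to[-1,1]^n$. The drift in (3) is then Borel and bounded by $|\theta|$. By Girsanov's theorem, the equation has a weak solution that is unique in law (Karatzas and Shreve, 1991, Section 5.3). By Grönwall's inequality, its fourth moments are bounded on $[0,T]$, uniformly in $r$.

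For two paths $r$ and $r'$, Girsanov's theorem bounds the relative entropy of the two laws up to time $t$ by

$$
C_{\tau,T}\int_0^t\|r_u-r'_u\|_\infty^2\,du.
$$

The squared Hellinger distance is at most the relative entropy. By Cauchy–Schwarz and the moment bound, an estimate of the same form holds for $\sup_x|f_t(x)-f'_t(x)|^2$. Since $\ell'$ is Lipschitz, Picard iteration on the residual path converges to a unique fixed point.

### B.2 Proof of Lemma 1

We start with Maurey's sampling bound. Any point in the absolutely convex hull of $m$ unit vectors is within $k^{-1/2}$ of an average of $k$ terms, each equal to zero or to one of the vectors up to sign. There are at most $\binom{2m+k}k$ such averages. For every $\lambda\in(0,2)$ we have $\log\binom{2m+k}k\le C_\lambda m^{1-\lambda/2}k^{\lambda/2}$. Hence the hull has an $\varepsilon$-cover of log-size at most

$$
C_\lambda\,m^{1-\lambda/2}\,\varepsilon^{-\lambda}. \tag{19}
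$$

For $\varepsilon\ge1$, the single point $0$ suffices.

By scaling, assume $A=1/\sqrt{d+1}$. Choose an orthonormal basis of every subspace in the $j$-th family. Let $\mathcal K_j$ be $2^{-\alpha j}$ times the absolutely convex hull of these at most $C2^{jd}$ vectors. Then $\psi_j\in\mathcal K_j$, so it suffices to cover the closure of $\sum_j\mathcal K_j$.

Let $p=2d/(d+2\alpha)\in(0,2)$, and define the real number $j_*$ by $2^{j_*d}=\varepsilon^{-p}$. Cover $\mathcal K_j$ at radius $\varepsilon_j=c\,\varepsilon/(1+|j-j_*|)^2$, where $c$ is chosen so that $\sum_j\varepsilon_j\le\varepsilon/2$. Only finitely many levels need a center other than $0$. By (19), the log-size of the cover at level $j$ is at most

$$
C_\lambda\,2^{j_*d}\;2^{(j-j_*)\,d\,(1-\lambda/p)}\,(1+|j-j_*|)^{2\lambda}.
$$

Take $\lambda=p/2$ for $j\le j_*$, and $\lambda=(p+2)/2$ for $j>j_*$. These bounds sum to at most $C_\alpha2^{j_*d}=C_\alpha\varepsilon^{-p}$. The sums of one center from each level form the required cover. ∎

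### B.3 Proof of Lemma 5

We use two standard facts.

1. Consider a Fokker–Planck equation with constant nondegenerate diffusion. Suppose that the initial entropy is finite, the second moments are locally bounded in time, and the drift is square integrable along the solution. Then the densities are weakly differentiable for almost every time, and their Fisher information is locally integrable in time (Bogachev et al., 2015, Theorem 7.4.1).
2. Suppose that $\nu_t=q_t\gamma$ has finite second moments and solves the continuity equation with a square-integrable velocity field $V_t$. If its Fisher information is integrable in time, then $\mathrm{KL}(\nu_t\|\gamma)$ is absolutely continuous, with derivative $\mathbb E_{\nu_t}[\nabla\log q_t\cdot V_t]$ (Ambrosio et al., 2008, Theorem 8.3.1 and Sections 10.1.2 and 10.4).

The first fact applies to (3), whose drift is bounded by $|\theta|$. The density $p_t$ of $\theta_t$ therefore solves the continuity equation with velocity $\nabla(a\,h_{r_t})-\tau\nabla\log p_t$. We rescale by $\sqrt{s_t}$, using $\dot s_t=2\tau$ and the homogeneity of $a\,h_{r_t}(w)$. This shows that $\nu_t$ solves the continuity equation with velocity

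$$
V_t=-\frac\tau{s_t}\,U_t,\qquad U_t=\nabla\log q_t-\nabla(a\,g_t).
$$

We now drop the time index. The second fact gives

$$
\tau\,\frac d{dt}\mathrm{KL}(\nu\|\gamma)=-\frac{\tau^2}s\,\mathbb E_\nu[\nabla\log q\cdot U].
$$

Next, $f_t(x)=s\,\mathbb E_\nu[a\,\sigma(w\cdot x)]$. The integrand is locally Lipschitz with gradient bounded by $|\theta|$, and $\nu$ has a density. By truncation and mollification, it is a valid test function for the continuity equation. Therefore

$$
\frac d{dt}f_t(x)=2\tau\,\mathbb E_\nu[a\,\sigma(w\cdot x)]-\tau\,\mathbb E_\nu\big[\nabla\big(a\,\sigma(w\cdot x)\big)\cdot U\big].
$$

Multiplying by $-r_{t,i}$ at $x=x_i$ and averaging over $i$, we get

$$
\frac d{dt}\widehat L(f_t)=\frac{\tau^2}s\Big(-2\,\mathbb E_\nu[ag]+\mathbb E_\nu[\nabla(ag)\cdot U]\Big).
$$

Adding the two derivatives gives

$$
\frac{dF_t}{dt}=-\frac{\tau^2}s\Big(\mathbb E_\nu|U|^2+2\,\mathbb E_\nu[ag]\Big).
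$$

The first coordinate of $U$ is $\partial_a\log q-g$. Since $g$ does not depend on $a$, Gaussian integration by parts gives $\mathbb E_\nu[g\,\partial_a\log q]=\mathbb E_\nu[ag]$. The cross term in $\mathbb E_\nu(\partial_a\log q-g)^2$ thus cancels $2\,\mathbb E_\nu[ag]$, and the expression in parentheses equals $J_t$. ∎
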